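# ERROR ESTIMATES FOR CONFINED-UNCONFINED FLOWS COMPUTED BY PIECEWISE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brugnano and Casulli compute the flow in a confined-unconfined aquifer by solving one system $\max[\boldsymbol l,\min(\boldsymbol u,\mathbf x)]+T\mathbf x=\mathbf b$ per time step. The distance between such a computation and the physical flow is estimated here. The aquifer is periodic and has no sources, its bottom and ceiling have Lipschitz gradients and do not touch, and the initial depth is in $W^{1,2}$. A variant of their scheme, with a matrix $T$ independent of time, approximates the Boussinesq model within $O(\Delta x+\Delta t\log(1/\Delta t))$. No relation between the two steps is required, and nothing is assumed about the solution or its two moving boundaries. For hydrostatic initial data, the model in turn approximates every weak solution of the three-dimensional free-surface Darcy problem within $O(\delta^2\log(1/\delta))$, where $\delta$ is the aspect ratio. Both bounds concern the water depth on finite time intervals, in a negative Sobolev norm and in a depth-weighted $L^2$ norm.

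**Key words.** piecewise linear systems, wetting and drying, confined-unconfined aquifers, Dupuit approximation, error estimates

**AMS subject classifications.** 65M15, 65M08, 35K65, 35R35, 76S05

## 1. Introduction.

This paper deals with the approximation, and with the physical validity, of

$$H_t=\operatorname{div}(H\nabla\eta),\qquad H=\max[l,\min(u,\eta)]-l,\qquad H(\cdot,0)=H_0. \tag{1}$$

This is the Boussinesq model [2] of an aquifer with bottom $l(x)$ and ceiling $u(x)$, in which $\eta$ is the piezometric head and $H$ is the water depth. Porosity and conductivity are scaled to one, there are no sources, and $x\in\Omega=\mathbb R^2/\mathbb Z^2$. With $D=u-l$, the aquifer is dry where $H=0$, confined where $H=D$, and unconfined elsewhere. The following is assumed throughout:

**A1.** $l,u\in W^{2,\infty}(\Omega)$ and $\min D>0$;

**A2.** $H_0\in W^{1,2}(\Omega)$ and $0\le H_0\le D$.

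Brugnano and Casulli [6] freeze the factor $H$ in the flux at the old time level. Each step then becomes a piecewise linear system

$$\max[\boldsymbol l,\min(\boldsymbol u,\mathbf x)]+T\mathbf x=\mathbf b, \tag{2}$$

which their nested iteration solves exactly. Volume is conserved and $0\le H\le D$, but no bound on the error is given. In fact, some restriction on the steps is needed. Their wet region gains at most one cell per step, so that a spreading mound cannot be followed when $\Delta x/\Delta t\to0$. Moreover, (1) rests on Dupuit's hypothesis of hydrostatic pressure, which is only approximately true.

Both the discretization error and the modeling error are estimated below. Fix $t^*>0$, let $Q=\Omega\times(0,t^*)$, and measure the distance between two depths by

$$d(H,\hat H)=\sup_{t\le t^*}\|H-\hat H\|_{W^{-1,2}}+\|H^{3/2}-\hat H^{3/2}\|_{L^2(Q)}. \tag{3}$$

Set $\Lambda(\mu)=\log(2+1/\mu)$. Hereafter, $C$ denotes constants that depend only on $l,u,H_0$, and $t^*$.

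First, the scheme of [6] is modified by building $T$ from the full thickness $D$ and moving the unfilled thickness to the right-hand side. Each step is still one system (2). For *all* mesh sizes $h$ and time steps $\tau\le1$, the computed depth $H_h$ satisfies (Theorem 4)

$$d(H_h,H)\le C\,[\,h+\tau\Lambda(\tau)\,]. \tag{4}$$

Second, let $\hat H$ be the depth of any weak solution of the three-dimensional Darcy problem with aspect ratio $\delta\le1$, started from the hydrostatic state of depth $H_0$. Then (Theorem 5)

$$d(\hat H,H)\le C\,\delta^2\Lambda(\delta). \tag{5}$$

The dry and confined regions may appear, merge, or vanish.

For degenerate diffusion without drift, the fully implicit Euler method is known to be of first order [20, 21]. For the linear schemes of [3], the estimates of [16] in the degenerate case are of order at most $1/2$. A sloping bottom adds the drift $H\nabla l$. Analyses of Richards' equation such as [19] require the drift to be controlled by the dissipation, which fails here at $H=0$. The general multidimensional theory of [14], which has no ceiling, gives the order $2/21$ in the plane. Convergence of finite volumes for related equations with saturation is proved in [13]. Thin-layer limits of Darcy flows with surface tension are justified in [5, 11, 17], the rates in [5, 17] being for films of positive thickness. To the author's knowledge, neither (4) nor (5) was previously available.

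Several ingredients are borrowed. Adding and subtracting a fixed elliptic operator goes back to [3, 10]. The treatment of the drift in $W^{-1,2}$ is that of [7]. The weighted Hessian bound adapts [8, 9], and it is combined with an inequality of Bernis type [4]. The use of time translations follows [20, 22]. The main new point is estimate (8) below. It shows that the time derivative and the slope of the solution are controlled, up to a logarithm, by the degenerate dissipation. Both (4) and (5) depend on it.

The head is normalized by $\eta\ge l$ and written as $\eta=l+H+\pi$, where $\pi$ is the pressure on the ceiling.

**DEFINITION 1.** *A pair $(H,\pi)$ is* admissible *if $0\le H\le D$, $\pi\ge0$, and $\pi(D-H)=0$. Set $g=H^2/(2D)$ and $\Phi=g+\pi$. An admissible pair is a* solution *of (1) if $\Phi\in L^2(0,t^*;W^{1,2})$, $H(0)=H_0$, and, in the sense of distributions,*

$$H_t=\operatorname{div}F,\qquad F=D\nabla\Phi+g\nabla D+H\nabla l. \tag{6}$$

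When $H,\pi\in W^{1,2}$, one has $F=H\nabla\eta$. In what follows, $\|\cdot\|$ is the norm of $L^2(\Omega)$, while $\int$ and $\iint$ denote integrals over $\Omega$ and $Q$. Three elementary facts will be used repeatedly.

**LEMMA 1.** *Let $(H,\pi)$ and $(\hat H,\hat\pi)$ be admissible, and set $e=\hat H-H$ and $a=(H+\hat H)/(2D)\in[0,1]$. Then*

- $(\hat\pi-\pi)e=\hat\pi(D-H)+\pi(D-\hat H)\ge0$;
- $\hat g-g=ae$, $|e|\le 2Da$, *and $ae^2$ is comparable with* $(\hat H^{3/2}-H^{3/2})^2$.

*Moreover, if $c$ and $V$ are Lipschitz and $\phi\in W^{2,2}$, then*

$$\int\operatorname{div}(c\nabla\phi)\,V\cdot\nabla\phi=\int\Big[\tfrac12\operatorname{div}(cV)|\nabla\phi|^2-c\,\nabla\phi^T(\nabla V)\nabla\phi\Big].$$

Section 2 constructs a solution with the required regularity, and section 3 establishes its uniqueness and stability. Estimate (4) is proved in section 4 and estimate (5) in section 5. Section 6 summarizes the results and their limits.

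## 2. Existence of a regular solution.

**THEOREM 1.** *Problem (1) has a solution for all $t\ge0$. For every $t^*$, with $p=H+\pi$, it satisfies*

$$\operatorname*{ess\,sup}_{t\le t^*}\big(\|H\|_{W^{1,2}}+\|\pi\|_{W^{1,2}}\big)+\int_0^{t^*}\|\Phi\|^2_{W^{2,2}}\,dt\le C, \tag{7}$$

$$\iint\frac{H_t^2+|\nabla p|^2+|\nabla p|^4}{H+\mu}\le C\Lambda(\mu)^2,\qquad 0<\mu\le1. \tag{8}$$

*Proof.* For an integer $k\ge1$, let $S(r)=r(1+r^k)^{-1/k}$. Then

$$0<S'\le1,\qquad S/S'=r(1+r^k),\qquad \tfrac12\min(r,1)\le S\le\min(r,1),$$

and $S\to\min(r,1)$ uniformly as $k\to\infty$. Replace $l$ and $D$ by mollifications. Replace $H_0$ by smooth, positive, uniformly bounded functions $p_0$ that converge to it in $W^{1,2}$. Omitting the index $k$, consider

$$(DS(r))_t=\operatorname{div}(DS(r)\nabla\eta),\qquad p=Dr,\quad\eta=l+p,\quad p(0)=p_0. \tag{9}$$

With $L\eta=D^{-1}\operatorname{div}(D\nabla\eta)$, this reads

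$$\eta_t=p(1+r^k)L\eta+D\nabla r\cdot\nabla\eta. \tag{10}$$

The maximum principle for $\eta$ gives $r\le M$, with $M$ independent of $k$. At a spatial minimum of $r$ one has $r_t\ge-C_kr$, so that $r$ has a positive lower bound on bounded time intervals. On this range of $r$ the equation is uniformly parabolic, with quadratic growth in the gradient. Hence it has a global smooth solution [15, Chap. V]. All the following bounds are uniform in $k$.

*Step 1: the Hessian.* One has $L\eta=\Delta p+b$, with $|b|\le C(1+|\nabla p|)$, and $D\nabla r=\nabla p-r\nabla D$. Multiply (10) by $-DL\eta$, integrate, and discard the nonpositive term containing $r^k$. By Lemma 1, $|\int D\Delta p\,\nabla l\cdot\nabla p|\le C\|\nabla p\|^2$. Thus

$$\frac12\frac{d}{dt}\int D|\nabla\eta|^2\le-\int D\big[p(\Delta p)^2+\Delta p|\nabla p|^2\big]+CB,$$

where $B=\int[\,p|\nabla^2p|(1+|\nabla p|)+1+|\nabla p|^3\,]$. Differentiation shows that

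$$-\Delta p|\nabla p|^2=\tfrac23\big[p(\Delta p)^2-p|\nabla^2p|^2+\operatorname{div}Z\big],\qquad Z=p(\nabla^2p\nabla p-\Delta p\nabla p)-\tfrac12|\nabla p|^2\nabla p.$$

Since $|\int Z\cdot\nabla D|\le CB$, it follows that

$$\frac12\frac{d}{dt}\int D|\nabla\eta|^2+\frac23\int Dp|\nabla^2p|^2\le CB.$$

Moreover, $\int|\nabla p|^3=-\int p\operatorname{div}(|\nabla p|\nabla p)\le C\int p|\nabla^2p||\nabla p|$. As $p$ is bounded, the inequalities of Young and Gronwall give

$$\sup_{t\le t^*}\|\nabla p\|^2+\iint p|\nabla^2p|^2\le C. \tag{11}$$

*Step 2: the fourth power of the slope.* Write $\Lambda=\Lambda(\mu)$ and $I=\int|\nabla p|^4/(p+\mu)$. Then

$$I=-\int\log(1+p/\mu)\operatorname{div}(|\nabla p|^2\nabla p)\le CI^{1/2}\Big(\int(p+\mu)\log^2(1+p/\mu)\,|\nabla^2p|^2\Big)^{1/2}.$$

By considering $p\le\mu$ and $p>\mu$ separately, one finds $(p+\mu)\log^2(1+p/\mu)\le C\Lambda^2p$. Hence (11) yields $\int_0^{t^*}I\,dt\le C\Lambda^2$.

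*Step 3: the square of the slope.* Let

$$f(r)=-\int_r^M\frac{ds}{S(s)(s+\mu)},\qquad G(r)=\int_0^rS'(s)f(s)\,ds.$$

By Fubini's theorem, $|G|\le\log(1+M/\mu)$. Multiplying (9) by $f(r)$ gives

$$\frac{d}{dt}\int DG+\int\frac{D^2|\nabla r|^2}{r+\mu}=-\int\frac{Dr\,\nabla D\cdot\nabla r}{r+\mu}+\int\log(1+r/\mu)\operatorname{div}(D\nabla l)\le C\Lambda.$$

Thus $\iint|\nabla r|^2/(r+\mu)\le C\Lambda$.

Now set $H_k=DS(r)$. The quantities $H_k$, $p$, and $r$ are comparable, $|\nabla p|\le C(|\nabla r|+p)$, and (9) implies

$$|\partial_tH_k|\le C\big[p(|\nabla^2p|+|\nabla p|+1)+|\nabla r|+|\nabla p|^2\big].$$

Therefore (8) holds for $H_k$ and $p$.

*Step 4: the limit.* Let $\Gamma(r)=\int_0^rS$, $\Phi_k=D\Gamma(r)$, and $\pi_k=D(r-1)^+$. The flux in (9) equals

$$D\nabla\Phi_k+D(rS-\Gamma)\nabla D+H_k\nabla l.$$

Since $|\nabla^2\Phi_k|\le C(p|\nabla^2p|+1+|\nabla p|^2)$, Steps 1 and 2 give (7) for $H_k,\pi_k,\Phi_k$. Also, $H_k$ is bounded in $W^{1,2}(Q)$.

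Along a diagonal subsequence, for every $t^*$, $H_k\to H$ in $C([0,t^*];L^2)$ and a.e., while $\pi_k\to\pi$ weakly. The four functions

$$\pi_k(D-H_k),\qquad p-H_k-\pi_k,\qquad\Phi_k-\frac{H_k^2}{2D}-\pi_k,\qquad D(rS-\Gamma)-\frac{H_k^2}{2D}$$

tend to zero uniformly. Hence $(H,\pi)$ is a solution. The bounds (7)–(8) follow by weak lower semicontinuity. ∎

In particular, $H_t\in L^2(Q)$ and $F\in L^\infty(0,t^*;L^2)\cap L^2(0,t^*;W^{1,2})$. Moreover, $\pi H_t=0$ a.e., because $H_t$ vanishes a.e. where $H=D$.

## 3. Uniqueness and stability.

For $e$ of zero mean, let $-\operatorname{div}(D\nabla\phi)=e$ and $\|e\|_*^2=\int D|\nabla\phi|^2$. This norm is equivalent to that of $W^{-1,2}$.

**THEOREM 2.** *Let $(H,\pi)$ be a solution of (6). Let $(\hat H,\hat\pi)$ be an admissible pair with the same total volume that satisfies*

$$\hat H_t=\operatorname{div}\big(D\nabla\hat\Phi+\hat g\nabla D+\hat H\nabla l+R\big),\qquad\hat\Phi=\hat g+\hat\pi+\rho\in L^2(0,t^*;W^{1,2}). \tag{12}$$

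*Then, with $e$ and $a$ as in Lemma 1,*

$$\sup_{t\le t^*}\|e\|_*^2+\iint\big[ae^2+(\hat\pi-\pi)e\big]\le C\Big[\|e(0)\|_*^2+\iint\Big(|R|^2+\frac{\rho^2}{a}\Big)\Big]. \tag{13}$$

*Proof.* Testing the difference of the two equations with $\phi$ gives

$$\frac12\frac d{dt}\|e\|_*^2+\int(ae+\hat\pi-\pi+\rho)e=-\int(ae\nabla D+e\nabla l+R)\cdot\nabla\phi.$$

By Lemma 1, $|\int e\nabla l\cdot\nabla\phi|\le C\|e\|_*^2$. The terms containing $\rho$, $\nabla D$, and $R$ are bounded in total by $\frac12\int ae^2+C\|e\|_*^2+C\int(|R|^2+\rho^2/a)$. Gronwall's inequality completes the proof. ∎

Consequently, $H$ is unique. The pressure is then determined up to a function of time, and hence is unique when $\int H_0<\int D$. From now on, $(H,\pi)$ is the solution of Theorem 1.

Translates and averages in time are denoted by $v^\theta(t)=v(t+\theta)$ and $v_\theta=\theta^{-1}\int_0^\theta v^s\,ds$.

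**COROLLARY 1.** *For $t\le t^*$ and $\theta>0$ in a bounded interval,*

$$\|H^\theta-H\|_*\le C\theta,\qquad\iint(\pi^\theta-\pi)(H^\theta-H)\le C\theta^2, \tag{14}$$

$$\iint|\nabla(\Phi_\theta-\Phi)|^2\le C\theta. \tag{15}$$

*Proof.* The first bound holds because $\|F\|\le C$. The second is (13) applied to $(H^\theta,\pi^\theta)$.

For the third, subtract (6) from its translate by $s\le\theta$ and test with $\Phi^s-\Phi$. Since $\iint|H^s-H|^2\le Cs^2$ and $\pi H_t=0$, one obtains

$$\iint D|\nabla(\Phi^s-\Phi)|^2\le Cs+2\iint(\pi H^s_t+\pi^sH_t).$$

Average over $s\in(0,\theta)$. The term $\pi H_t^s$ becomes $\pi(H^\theta-H)/\theta\le0$. For the other term, integration by parts in time gives

$$\iint\pi_\theta H_t\le\int\pi_\theta(0)(D-H_0)+\frac1\theta\iint\pi^\theta(D-H).$$

The last term is at most $C\theta$ by (14) and Lemma 1. The preceding one is also at most $C\theta$, since $\int\pi(t)(D-H_0)=\int\pi(t)(H(t)-H_0)\le Ct$ by (7) and (14). Jensen's inequality now yields (15). ∎

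## 4. The numerical method and its convergence.

Cover $\Omega$ by square cells of side $h=1/N$, and let $t_n=n\tau$. Denote by $\mathcal M$ the operator of cell averages. On the grid, $l,u,D$, and $H^0$ stand for the cell averages of $l,u,D$, and $H_0$.

On the face between a cell $i$ and the next cell $j$ in a coordinate direction, set

$$\nabla_hv=(v_j-v_i)/h,\qquad\bar v=(v_i+v_j)/2.$$

Let $\operatorname{div}_h=-\nabla_h^T$, and let $\langle v,w\rangle=h^2\sum vw$, the sum being over cells or faces. The norms $\|\cdot\|$ and $\|\cdot\|_*$ of grid functions are defined as before, with the operator $-\operatorname{div}_h(\bar D\nabla_h\cdot)$.

With $\zeta^n=l+H^n$ denoting the water table, the method is

$$\frac{\zeta^{n+1}-\zeta^n}\tau=\operatorname{div}_h\big[\bar D\nabla_h\eta^{n+1}-(\bar D-K^n)\nabla_h\zeta^n\big],\qquad\zeta^{n+1}=\max[l,\min(u,\eta^{n+1})]. \tag{16}$$

The wet thickness of a face is given by the first applicable line of

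$$K^n=\begin{cases}0&\text{if }\max(\zeta_i^n,\zeta_j^n)\le\max(l_i,l_j),\\ \bar D&\text{if }\min(\zeta_i^n,\zeta_j^n)\ge\min(u_i,u_j),\\ \overline{H^n}&\text{otherwise.}\end{cases} \tag{17}$$

The first two lines are in the spirit of hydrostatic reconstruction [1]. The resulting procedure is Algorithm 1.

**ALGORITHM 1.**

```
Assemble T = −τ div_h( D̄ ∇_h · ) and set ζ^0 = l + H^0
Do n = 0, 1, ...
    Compute K^n from (17)
    Set b = ζ^n − τ div_h[ (D̄ − K^n) ∇_h ζ^n ]
    Solve max[l, min(u, x)] + T x = b
    Set η^{n+1} = x and ζ^{n+1} = max[l, min(u, x)]
End Do
```

**THEOREM 3.** *For all $h$ and $\tau$, Algorithm 1 determines $H^n$ uniquely, with $0\le H^n\le D$ and constant total volume. Each step can be completed with finitely many linear solves.*

*Proof.* The matrix $T$ is the Laplacian of a connected weighted graph. For such a matrix, Theorems 2 and 4 of [6] state the following. If $\sum l_i\le\sum b_i\le\sum u_i$, then the nested iteration finds a solution of (2) in finitely many linear solves, and any two solutions differ by a null vector of $T$.

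Here $\sum b_i=\sum\zeta^n_i$, so that the condition holds by induction. Hence $\zeta^{n+1}=\mathbf b-T\mathbf x$ is unique, and its sum equals that of $\zeta^n$. ∎

*Remark 1.* Suppose that $\max(l_i,l_j)<\min(u_i,u_j)$ on every face, as is true for small $h$. Call a head $\eta\ge l$ a state of rest if, on each face, either $\eta_i=\eta_j$ or the first case of (17) holds. Every flux in (16) then vanishes. Thus water at rest is preserved exactly, even in partly confined basins with different levels.

*Remark 2.* When $l$ and $u$ are constant, the method reduces to the linear scheme of [3], namely $(I+T)\vartheta=g^n$ and $H^{n+1}=H^n-g^n+\vartheta$, with $g^n=(H^n)^2/(2D)$. Indeed, these formulas keep $H^{n+1}$ in $[0,D]$. Estimate (4) therefore applies to that scheme as well.

### 4.1. The error in the depth.

Set $\lambda^n=\eta^n-\zeta^n$ and $g^n=(H^n)^2/(2D)$. Observe that $\lambda^n>0$ only where $H^n=D$, and $\lambda^n<0$ only where $H^n=0$. The identity $\bar H\nabla_hH=\nabla_h(Dg)=\bar D\nabla_hg+\bar g\nabla_hD$ turns (16) into

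$$\frac{H^{n+1}-H^n}\tau=\operatorname{div}_h\big[\bar D\nabla_h(g^n+H^{n+1}-H^n+\lambda^{n+1})+\overline{g^n}\nabla_hD+\overline{H^n}\nabla_hl+R^n\big], \tag{18}$$

where $R^n=(K^n-\overline{H^n})\nabla_h\zeta^n$.

In the first case of (17), both $\zeta_i^n$ and $\zeta_j^n$ lie between $l_i$ and $l_j$. In the second case, both lie between $u_i$ and $u_j$. In either case $|\nabla_h\zeta^n|\le C$ and $|K^n-\overline{H^n}|\le Ch$. Hence $|R^n|\le Ch$ on every face.

The first lemma controls the discrete drift.

**LEMMA 2.** *Let $e=-\operatorname{div}_h(\bar D\nabla_h\phi)$, and let $v$ have zero mean. Then*

$$|\langle\bar e\,\nabla_hl,\nabla_h\phi\rangle|\le C\|e\|_*^2,\qquad|\langle\bar v\,\nabla_hl,\nabla_h\phi\rangle|\le C\|v\|_*\|e\|.$$

*Proof.* Let $\partial_k$ and $A_k$ be the centered difference and the centered average in direction $k$, acting between staggered grids. They commute, and

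$$\partial_k(vw)=A_kv\,\partial_kw+\partial_kv\,A_kw,\qquad A_k(vw)=A_kv\,A_kw+\tfrac{h^2}4\partial_kv\,\partial_kw.$$

Put $w_m=\partial_m\phi$, $V_k=\partial_kl$, and $D_m=A_mD$. Summation by parts and the relation $\partial_mw_k=\partial_kw_m$ give

$$\langle\bar e\,\nabla_hl,\nabla_h\phi\rangle=\sum_{k,m}\big\langle A_k(D_mw_m),\;A_mV_k\,\partial_kw_m+\partial_mV_k\,A_mw_k\big\rangle.$$

By A1 and $h\|\partial_kw\|\le2\|w\|$, each summand equals

$$\langle A_kD_m\,A_mV_k,\;A_kw_m\,\partial_kw_m\rangle+O(\|\nabla_h\phi\|^2).$$

Since $A_kw_m\,\partial_kw_m=\frac12\partial_k(w_m^2)$, a further summation by parts proves the first bound.

The product rules also give $\|D\sum_k\partial_k^2\phi+e\|\le C\|\nabla_h\phi\|\le C\|e\|$. Therefore

$$\sum_{k,m}\|\partial_k\partial_m\phi\|^2=\Big\|\sum_k\partial_k^2\phi\Big\|^2\le C\|e\|^2.$$

The second expression in the statement equals $\langle v,\sum_kA_k(V_kw_k)\rangle$, and its bound follows. ∎

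The computed depth will be compared with averages of the exact one. Let $\omega_n(t)=\tau^{-1}(1-|t-t_{n+1}|/\tau)^+$, and define

$$\tilde H^n=\frac1\tau\int_{t_n}^{t_{n+1}}\mathcal MH\,dt,\qquad\tilde g^n=\frac{(\tilde H^n)^2}{2D},\qquad[v]_n=\int_{t_n}^{t_{n+2}}\omega_n\,\mathcal Mv\,dt.$$

Then $0\le\tilde H^n\le D$ and $\tilde H^{n+1}-\tilde H^n=\tau[H_t]_n$. Set $\mathcal E=h+\tau\Lambda(\tau)$. Sums over $n$ extend over $t_n\le t^*$, and Theorem 1 is used on $(0,t^*+2)$.

**LEMMA 3.** *One has*

$$\frac{\tilde H^{n+1}-\tilde H^n}\tau=\operatorname{div}_h\big[\bar D\nabla_h(\tilde g^n+\tilde H^{n+1}-\tilde H^n+[\pi]_n-\rho^n)+\overline{\tilde g^n}\nabla_hD+\overline{\tilde H^n}\nabla_hl+\tilde R^n\big], \tag{19}$$

*where $|\rho^n|\le C\big(\beta^n+(\tilde H^n\beta^n)^{1/2}\big)$ for some $\beta^n\ge0$. With $\gamma_n=\langle[\pi]_n,D-\tilde H^{n+1}\rangle$,*

$$\tau\sum_n\big(\langle\beta^n,1\rangle+\|\tilde R^n\|^2+\gamma_n\big)\le C\mathcal E^2. \tag{20}$$

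*Proof.* Define $\sigma^n\ge0$ in each cell $i$ by

$$(\sigma_i^n)^2=\frac1{\tau h^2}\int_{t_n}^{t_{n+2}}\int_{\text{cell }i}(H-\tilde H_i^n)^2.$$

Poincaré's inequality and Theorem 1 give $\tau\sum\|\sigma^n\|^2\le C(h^2+\tau^2)$. Expanding $H^2$ about $\tilde H^n$, one also finds

$$|[H]_n-\tilde H^n|\le\sigma^n,\qquad|[g]_n-\tilde g^n|\le C\big[(\sigma^n)^2+\tilde H^n(\sigma^n+h)\big].$$

*The flux.* Let $\mathcal F$ take face averages of normal components, so that $\mathcal MH_t=\operatorname{div}_h\mathcal FF$. The scaled trace and Poincaré inequalities, applied on each pair of adjacent cells, yield

$$\big\|\mathcal FF-\bar D\nabla_h\mathcal M\Phi-\overline{\mathcal Mg}\,\nabla_hD-\overline{\mathcal MH}\,\nabla_hl\big\|\le Ch\big(\|\Phi\|_{W^{2,2}}+\|H\|_{W^{1,2}}\big).$$

Average against $\omega_n$, and replace $[g]_n$ and $[H]_n$ by $\tilde g^n$ and $\tilde H^n$ in the last two terms. This gives (19) with $\tau\sum\|\tilde R^n\|^2\le C(h^2+\tau^2)$ and

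$$\rho^n=\tilde g^n-[g]_n+\tilde H^{n+1}-\tilde H^n.$$

*The potential.* Put $J^n=[H_t^2/(H+\tau^2)]_n$ and $y=|\tilde H^{n+1}-\tilde H^n|$. Since $[H]_n\le\tilde H^n+\tilde H^{n+1}\le2\tilde H^n+y$, the Cauchy–Schwarz inequality gives

$$y^2\le\tau^2J^n(2\tilde H^n+y+\tau^2).$$

Hence $y\le C[\tau^2J^n+\tau^2+\tau(\tilde H^nJ^n)^{1/2}]$. The bound on $\rho^n$ thus holds with

$$\beta^n=(\sigma^n)^2+h^2+\tau^2+\tau^2J^n.$$

By (8) with $\mu=\tau^2$, one has $\tau\sum\langle\beta^n,1\rangle\le C\mathcal E^2$.

*The pressure.* Let $m(t,s)=\int(\pi(t)-\pi(s))(H(t)-H(s))\ge0$. By (7), Poincaré's inequality on cells, and Lemma 1,

$$\langle\mathcal M\pi(t),\mathcal M(D-H(s))\rangle\le\int\pi(t)(D-H(s))+Ch^2\le m(t,s)+Ch^2.$$

Consequently, by (14),

$$\tau\sum_n\gamma_n\le Ch^2+\frac4\tau\int_0^{2\tau}\!\!\int_0^{t^*+2}m(t+\theta,t)\,dt\,d\theta\le C(h^2+\tau^2).\qquad∎$$

Let $H_h$ be equal to $H^n_i$ in cell $i$ for $t_n\le t<t_{n+1}$.

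**THEOREM 4.** *Under A1 and A2, for every $h=1/N$ and every $\tau\le1$,*

$$d(H_h,H)\le C\,[\,h+\tau\Lambda(\tau)\,].$$

*Proof.* Since $d(H_h,H)\le C$, one may assume that $\tau$ is below a fixed constant. The error $e^n=H^n-\tilde H^n$ is bounded and has zero mean. With $a^n=(H^n+\tilde H^n)/(2D)$, subtracting (19) from (18) gives

$$\begin{aligned}\frac{e^{n+1}-e^n}\tau=\operatorname{div}_h\big[&\bar D\nabla_h(a^ne^n+e^{n+1}-e^n+\lambda^{n+1}-[\pi]_n+\rho^n)\\&+\overline{a^ne^n}\,\nabla_hD+\overline{e^n}\,\nabla_hl+R^n-\tilde R^n\big].\end{aligned} \tag{21}$$

Let $-\operatorname{div}_h(\bar D\nabla_h\phi^n)=e^n$, and test (21) with $\tau\phi^{n+1}$. The left-hand side becomes

$$\tfrac12\big(\|e^{n+1}\|_*^2-\|e^n\|_*^2+\|e^{n+1}-e^n\|_*^2\big).$$

The terms under $\bar D\nabla_h$ are paired with $-\tau e^{n+1}$. For $0\le a\le1$,

$$(ax+y-x)y\ge\tfrac a2(x^2+y^2)+\tfrac12(y^2-x^2).$$

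Moreover, by the sign properties of $\lambda^{n+1}$ and by Lemma 3,

$$\lambda^{n+1}e^{n+1}\ge0,\qquad\langle[\pi]_n,e^{n+1}\rangle\le\gamma_n,\qquad|\rho^ne^{n+1}|\le\tfrac14a^n(e^{n+1})^2+C\beta^n.$$

The remaining terms are paired with $-\tau\nabla_h\phi^{n+1}$. One has

$$|\langle\overline{a^ne^n}\,\nabla_hD,\nabla_h\phi^{n+1}\rangle|\le\tfrac14\langle a^n,(e^n)^2\rangle+C\|e^{n+1}\|_*^2.$$

Writing $\phi^{n+1}=\phi^n+(\phi^{n+1}-\phi^n)$ and using Lemma 2,

$$\tau|\langle\overline{e^n}\,\nabla_hl,\nabla_h\phi^{n+1}\rangle|\le C\tau\|e^n\|_*^2+\tfrac12\|e^{n+1}-e^n\|_*^2+C\tau^2\|e^n\|^2.$$

Thus, with $E_n=\|e^n\|_*^2+\tau\|e^n\|^2$,

$$\begin{aligned}E_{n+1}-E_n&+\tfrac\tau2\langle a^n,(e^n)^2\rangle+2\tau\langle\lambda^{n+1},e^{n+1}\rangle\\&\le C\tau\big(E_n+E_{n+1}+\langle\beta^n,1\rangle+\gamma_n+\|\tilde R^n\|^2+h^2\big).\end{aligned}$$

The initial error is $e^0=-\int_0^\tau(1-t/\tau)\mathcal MH_t\,dt$. Hence $\tau\|e^0\|^2\le C\tau^2$, and

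$$\|e^0\|_*\le C\int_0^\tau(\|F\|+h\|\nabla F\|)\,dt\le C(\tau+h).$$

Gronwall's inequality and (20) now give

$$\max_nE_n+\tau\sum_n\big(\langle a^n,(e^n)^2\rangle+\langle\lambda^{n+1},e^{n+1}\rangle\big)\le C\mathcal E^2. \tag{22}$$

Let $\tilde H_h$ be the piecewise constant function built from $\tilde H^n$. Since $\|\nabla_h\mathcal M\psi\|\le\|\nabla\psi\|$, the discrete norm $\|\cdot\|_*$ bounds the $W^{-1,2}$ norm up to a constant. Hence (22) and Lemma 1 imply $d(H_h,\tilde H_h)\le C\mathcal E$.

Finally, $d(\tilde H_h,H)\le C(h+\tau)$. This follows from the bound on $\sigma^n$, from (14), and from $\|\mathcal Mv-v\|_{W^{-1,2}}\le Ch\|v\|$. ∎

*Remark 3.* Unless $H$ is independent of $x$ or of $t$, functions that are constant on the space-time cells cannot approximate $H^{3/2}$ in $L^2(Q)$ to better than first order in $h$ and $\tau$. Only the logarithm in Theorem 4 could therefore be improved.

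### 4.2. The error in the pressure.

In the confined region the depth carries no information about the head. The time integral of the pressure, however, converges at the same rate.

**COROLLARY 2.** *If $0<\int H_0<\int D$, then, for $h$ and $\tau$ sufficiently small,*

$$\max_{t_n\le t^*}\Big\|\tau\sum_{k=1}^n\lambda^k-\int_0^{t_n}\pi\,dt\Big\|\le C\mathcal E.$$

*Proof.* By (7), it suffices to bound $\Pi^n=\tau\sum_{k<n}(\lambda^{k+1}-[\pi]_k)$. Let $c_n$ be the mean of $\Pi^n$.

Sum (21) over the first $n$ steps, and test with the solution $\phi$ of $-\operatorname{div}_h(\bar D\nabla_h\phi)=\Pi^n-c_n$. Since $\rho^k$ is bounded, $|\rho^k|\le C(\beta^k)^{1/2}$. Thus (20), (22), and the second bound of Lemma 2 give

$$\|\Pi^n-c_n\|\le C\mathcal E.$$

It remains to bound $c_n$. The function $t\mapsto\int H(D-H)$ is continuous. It is also positive, because a $W^{1,2}$ function with values in $\{0,1\}$ is constant. Hence, for small $h$ and $\tau$, the weights

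$$w^k=\tilde H^k(D-\tilde H^k)/\langle\tilde H^k,D-\tilde H^k\rangle$$

are bounded, have mean one, and satisfy $\sum\|w^{k+1}-w^k\|\le C$. Moreover,

$$|\lambda^k|w^k\le C\lambda^ke^k,\qquad\langle[\pi]_k,w^{k+1}\rangle\le C\gamma_k.$$

Therefore $\sum_{k<n}|\langle\Pi^{k+1}-\Pi^k,w^{k+1}\rangle|\le C\mathcal E^2$. By Abel summation, $c_n$ differs from $\sum_{k<n}\langle\Pi^{k+1}-\Pi^k,w^{k+1}\rangle$ by at most $C\max_k\|\Pi^k-c_k\|\le C\mathcal E$. ∎

## 5. Comparison with the three-dimensional flow.

Let $\mathcal A=\{(x,z):l(x)<z<u(x)\}$, and let $\delta\in(0,1]$ be the ratio between the vertical and the horizontal length scales. In scaled variables, Darcy's law for the saturation $\chi$ and the pressure head $P$ reads

$$\chi_t=\Delta_xP+\delta^{-2}(P_z+\chi)_z,\qquad0\le\chi\le1,\quad P\ge0,\quad P(1-\chi)=0, \tag{23}$$

with an impervious bottom and ceiling.

A *weak solution* has $P\in L^2(0,t^*;W^{1,2}(\mathcal A))$, obeys the three constraints in (23), and satisfies

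$$\langle\chi_t,\psi\rangle+\int_{\mathcal A}\big[\nabla_xP\cdot\nabla_x\psi+\delta^{-2}(P_z+\chi)\psi_z\big]=0\qquad\forall\,\psi\in W^{1,2}(\mathcal A).$$

For this formulation and its existence theory, see [12, 18]. The free surface need not be a graph. Define

$$\hat H=\int_l^u\chi\,dz,\qquad\hat F=\int_l^u\nabla_xP\,dz,\qquad\mathcal Q=\int_0^{t^*}\!\!\int_{\mathcal A}\chi(P_z+1)^2,$$

so that $\hat H_t=\operatorname{div}\hat F$. The quantity $\mathcal Q$ measures the departure from hydrostatic pressure.

**LEMMA 4.** *Every weak solution satisfies*

$$\delta^{-2}\mathcal Q+\int_0^{t^*}\!\!\int_{\mathcal A}|\nabla_xP|^2=\int_{\mathcal A}z\,\big(\chi(0)-\chi(t^*)\big). \tag{24}$$

*Moreover, $\hat H$ satisfies (12) with an admissible $\hat\pi$ and with $\iint(|R|^2+\rho^2/\hat H)\le C\mathcal Q$.*

*Proof.* The constraints give $\int_{\mathcal A}P(t)(\chi(t\pm\theta)-\chi(t))\le0$. Dividing by $\theta$ and letting $\theta\to0$ with both signs shows that $\langle\chi_t,P\rangle=0$ a.e. Also, $\nabla P=0$ a.e. where $\chi<1$, so that

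$$q:=P_z+\chi=\chi(P_z+1).$$

Testing with $P+z$ now gives (24).

Fix a column $(x,t)$ on which $P$ is absolutely continuous, and let $s=\int_l^u|q|\,dz$. Then

$$s^2\le\hat H\int_l^u\chi(P_z+1)^2\,dz. \tag{25}$$

Denote by $P_l$ and $P_u$ the values of $P$ at the bottom and at the ceiling. Set $\hat\pi=P_u$ if $\hat H=D$, and $\hat\pi=0$ otherwise. It is claimed that

$$|P(z)-\hat\pi-(l+\hat H-z)^+|\le3s. \tag{26}$$

Indeed, $P(z)=P_u+\int_z^u\chi-\int_z^uq$, which settles the case $\hat H=D$.

Otherwise, let $z_0$ be the essential infimum of $\{\chi<1\}$ in the column. By continuity $P(z_0)=0$, whence $P_u+\int_{z_0}^u\chi\le s$. For $z\le z_0$ one has $\int_z^u\chi=l+\hat H-z$. For $z>z_0$, both $\int_z^u\chi$ and $(l+\hat H-z)^+$ lie in $[0,s]$. This proves (26).

With $\hat\Phi=D^{-1}\int_l^uP\,dz$, Leibniz's rule gives

$$\hat F=D\nabla\hat\Phi+(\hat\Phi-P_u)\nabla D+(P_l-P_u)\nabla l.$$

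By (26), the quantities $\hat\Phi$, $P_u$, and $P_l$ differ from $\hat g+\hat\pi$, $\hat\pi$, and $\hat H+\hat\pi$, respectively, by at most $3s$. Hence (12) holds with $|R|+|\rho|\le Cs$, and (25) completes the proof. ∎

Identity (24) gives $\mathcal Q\le C\delta^2$. By Theorem 2, $d(\hat H,H)\le C\delta$ for every initial state of depth $H_0$. For a hydrostatic initial state, this bound can be fed back into (24), and the order doubles.

**THEOREM 5.** *Assume A1 and A2. Let $(\chi,P)$ be any weak solution of (23) such that $\chi(0)$ is the indicator function of $\{l<z<l+H_0\}$. Then*

$$d(\hat H,H)\le C\,\delta^2\Lambda(\delta).$$

*Proof.* Set $e=\hat H-H$, $\theta=\mathcal Q^{1/2}+\delta^2\le C$, and $\Lambda=\Lambda(\delta)$. Theorem 2 and Lemma 4 give

$$\sup_t\|e\|_*^2+\iint(a+\delta^4)e^2\le C\theta^2. \tag{27}$$

It therefore suffices to prove that $\theta\le C\delta^2\Lambda$.

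Two consequences of (27) will be needed. First, by (8) with $\mu=\delta^4$ and the Cauchy–Schwarz inequality,

$$\iint|e|\big(|H_t|+|\nabla p|+|\nabla p|^2\big)\le C\theta\Lambda. \tag{28}$$

Second, $\iint e^2\le C\theta$, because $e^2\le\theta+|e|^3/\theta$ and $|e|^3\le Cae^2$.

*Step 1: comparison of the energies.* Let $U(H)=\int(lH+H^2/2)$. Since $\pi H_t=0$,

$$U(H_0)-U(H(t^*))=\iint H|\nabla\eta|^2.$$

One has $\int_{\mathcal A}z\chi\ge U(\hat H)$, with equality at $t=0$. By convexity, (7), and (27),

$$U(\hat H)-U(H)\ge\int(l+H)e\ge-C\theta.$$

Thus (24) implies

$$\delta^{-2}\mathcal Q\le C\theta+\iint\Big[H|\nabla\eta|^2-\int_l^u|\nabla_xP|^2\,dz\Big].$$

Take $\psi=l+H-g+\Phi_\theta$, and put $\xi=\nabla(\psi-\eta)=\nabla(\Phi_\theta-\Phi)$. Then

$$H|\nabla\eta|^2=2F\cdot\nabla\psi-H|\nabla\psi|^2+H|\xi|^2,$$

$$\int_l^u|\nabla_xP|^2\,dz\ge2\hat F\cdot\nabla\psi-\hat H|\nabla\psi|^2.$$

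Moreover, since $e(0)=0$,

$$-\iint(\hat F-F)\cdot\nabla\psi=\int e(t^*)\psi(t^*)-\iint e\psi_t.$$

The boundary term is at most $C\theta$ by (7) and (27), and $\iint|\xi|^2\le C\theta$ by (15). Consequently,

$$\delta^{-2}\mathcal Q\le C\theta+\iint e|\nabla\psi|^2-2\iint e\psi_t. \tag{29}$$

*Step 2: the gradient term.* Since $\nabla\psi=\nabla l+\nabla p+\xi$ and $e$ is bounded,

$$e|\nabla\psi|^2\le e|\nabla l|^2+C|e|(|\nabla p|+|\nabla p|^2)+C(e^2+|\xi|^2).$$

The function $|\nabla l|^2$ is Lipschitz, so that $\int e|\nabla l|^2\le C\|e\|_*$. By (27) and (28), it follows that $\iint e|\nabla\psi|^2\le C\theta\Lambda$.

*Step 3: the time derivative.* One has

$$\psi_t=\Big(1-\frac HD\Big)H_t+\frac{g^\theta-g}\theta+\frac{\pi^\theta-\pi}\theta.$$

The first term contributes at most $C\theta\Lambda$ to (29), by (28). For the second,

$$|e||g^\theta-g|\le C|e|\big(H|H^\theta-H|+|H^\theta-H|^2\big)\le C\big(ae^2+|H^\theta-H|^2\big),$$

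whose integral is at most $C\theta^2$. For the third, admissibility and Lemma 1 give

$$-e(\pi^\theta-\pi)\le(D-\hat H)\pi^\theta\le(\hat\pi-\pi^\theta)(\hat H-H^\theta).$$

Apply Theorem 2 to $(\hat H,\hat\pi)$ and to the *translated* solution $(H^\theta,\pi^\theta)$. By (14) and Lemma 4, the integral of the last expression is at most $C(\theta^2+\mathcal Q)\le C\theta^2$.

Altogether, (29) yields $\mathcal Q\le C\delta^2\theta\Lambda$. Hence $\theta^2\le2\mathcal Q+2\delta^4\le C\delta^2\theta\Lambda$, that is, $\theta\le C\delta^2\Lambda$. ∎

*Remark 4.* Linearize about a flat layer of depth $H$. A perturbation with wave number $k$ decays at the rate $k\tanh(\delta kH)/\delta$ in (23), and at the rate $k^2H$ in (1). These rates differ by a term of order $\delta^2$, so that no higher power of $\delta$ is to be expected in Theorem 5.

The triangle inequality now connects the computation with the physical flow.

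**COROLLARY 3.** *Under the hypotheses of Theorem 5, for all $h=1/N$ and $\tau\le1$, the output of Algorithm 1 satisfies*

$$d(H_h,\hat H)\le C\,\big[\,h+\tau\Lambda(\tau)+\delta^2\Lambda(\delta)\,\big].$$

## 6. Conclusions.

Under A1 and A2, one piecewise linear system per time step, with a fixed matrix, suffices to approximate a three-dimensional confined-unconfined flow that starts from a hydrostatic state. Up to logarithms, the error in the depth is of first order in the mesh size and in the time step, and of second order in the aspect ratio. The method conserves volume and respects both physical bounds. No Courant condition is needed, and the regularity on which the estimates rest is proved from the data.

The discretization estimate concerns the modified scheme (16), not the original scheme of [6]. Sources and wells, boundaries with prescribed head, and aquifers whose thickness vanishes are not covered. No bound is claimed for the position of the moving boundaries, and it remains open whether the logarithms can be removed.
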